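\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{On oracle inference under contamination when the distribution and the number of outliers are unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unknown majority of a sample is drawn from an unknown distribution, and the other observations are placed arbitrarily outside the convex hull of that majority. Under nonparametric shape and tail conditions, we show that an affine invariant rule discards every outlier and only a polylogarithmic number of good observations. Standard inference on the retained observations is then asymptotically the same as if the outliers had been known. This covers regression with arbitrary leverage. For scalar data, the number of outliers can be estimated with an error that is bounded in probability. No method achieves this if the outliers are merely assumed to diverge. Some overlap between outliers and good observations is tolerated, and $n^{1/2}$ is the critical amount for root-$n$ inference.
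\end{abstract}

\section{Introduction}
The oldest way of dealing with outliers is to delete them and to analyse what is left by standard methods. In the contamination model of \cite{huber} this cannot be justified. When a fixed proportion of the data is arbitrary, the parameters are only partially identified \citep{hm}, and the best one can hope for is a bounded bias.

Recent work asks whether ordinary inference can be restored when the outliers are more extreme than the good observations. \cite{kn} show that, even then, the median, the Huber estimator and the usual robust scale estimators are inconsistent. They leave open how to obtain simple inference from M-estimators. The least trimmed squares (LTS) estimator does behave like least squares on the good observations \citep{bjn,bn}, but this oracle property is established for a known number $h$ of good observations. The proposed estimator of $h$ relies on normality, and \cite{kn} report that the oracle property with an estimated $h$ remains to be shown.

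We show that neither $h$ nor the distribution of the good observations needs to be known. The reason is that a random sample thins out near its edge. Outliers beyond the edge can be numerous, and they can start immediately where the good observations stop, but they cannot fill the sparse layer just inside the edge. We locate that layer from the inside.

There are three sets of results. The first concerns data in any fixed dimension. A single rule removes all outliers outside the convex hull of the good observations, for any proportion of outliers below one half, and it loses only a polylogarithmic number of good observations. The good distribution may be skewed, multimodal or heavy tailed. The oracle property follows at once for averages, M-estimators, scale estimators and least squares regression with leverage. We also obtain it for the LTS location estimator with estimated $h$. If the outliers overlap with the good observations, the number of misclassifications is at most the size of the overlap, up to logarithmic factors.

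The second concerns scalar data. Here $h$ can be estimated with an error that is bounded in probability. Thus, the contamination proportion is estimable at rate $n$ in a nonparametric model.

The third shows that these results cannot be improved by much. In particular, two conditions that both appear in \cite{kn} turn out to have opposite consequences when the distribution is unknown. Outliers beyond the range of the good observations cost nothing asymptotically. Outliers that merely diverge make consistent estimation impossible.

We begin with earlier work and the geometric tools. We then give the asymptotic results, followed by examples of distributions that satisfy the assumptions. Proofs are in the Appendix.

\section{Background}
A sample of size $n$ has $h$ good observations, with indices in a set $\zeta_n$, and $n-h$ outliers. An estimator has the oracle property if it differs by $o_p(n^{-1/2})$ from the corresponding infeasible estimator computed from $\zeta_n$.

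\subsection{M-estimators}
Let $y_i=\mu+\varepsilon_i$. Redescending M-estimators ignore distant observations. \cite{collins} used this to estimate $\mu$ when the errors are normal on a central interval and arbitrary elsewhere. \cite{kn} prove an oracle property for the Tukey estimator when the smallest absolute outlier error diverges. The limit variance depends on the limit of the scale estimator, and they show that the interquartile range (IQR) and the median absolute deviation (MAD) are inconsistent. Moreover, under skewness the Tukey estimator does not in general target the mean or the median of the good observations.

\subsection{Least trimmed squares}
The LTS estimator \citep{r84} is least squares on the $h$-subset with the smallest residual sum of squares. \cite{bjn} show that it is maximum likelihood in a model where the good errors are normal and the outlier errors fall outside their realized range. \cite{bn} derive nuisance parameter free asymptotics for regression with leverage. Both take $h$ as given in the distribution theory. \cite{bjn} also discuss estimation of $h$ through a normality statistic based on cumulants. These papers are the closest to ours, and we take from them the idea of defining outliers relative to the realized good observations.

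\subsection{Data-driven trimming}
The reweighted estimator of \cite{gy} and the Forward Search \citep{hs,ar,jn} choose the amount of trimming by comparing residuals with a reference distribution, usually the normal. Extreme value methods avoid a reference distribution, but concern a vanishing proportion of outliers. \cite{bd} detect a finite number of them. \cite{bb} test for outliers among the $k$ largest observations, where $k=o(n)$ and the number of outliers is $o(k)$. We are not aware of an earlier oracle result for least squares in which the proportion of outliers is positive and unknown and the good distribution is unknown too.

\subsection{A different approach: depth and dilation}
Let $z_1,\dots,z_n\in\R^d$. For an index set $S$ and an integer $k\ge1$, the depth region \citep{tukey} is
\begin{multline*}
D_k(S)=\{z:\text{ every closed half-space containing $z$}\\ \text{contains $z_i$ for at least $k$ indices $i\in S$}\}.
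\end{multline*}
It is compact and convex, and possibly empty. For a compact convex set $K$ and $w\ge0$, define the dilation
\[
K^w=K+w(K-K)=\{p_1+w(p_2-p_3):p_1,p_2,p_3\in K\}.
\]
For scalar data, $D_k(S)$ is the interval from the $k$th smallest to the $k$th largest observation in $S$. Dilation extends it at each end by a fraction $w$ of its length.

We alternate between trimming to $D_k$ and dilating. Where the data are dense, dilation gains more than trimming loses. Near the edge of the good observations it does not, and the process stops. Growing a clean subset is the idea of the Forward Search, and a depth region is inflated once in the bagplot of \cite{rrt}. The analysis uses an inequality of the type known for convex measures \citep{borell,frad}, and the link between random convex hulls and depth regions in \cite{vu} and \cite{bar}.

\section{Asymptotic results}
\subsection{Asymptotic sequence of models}\label{s:model}
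The dimension $d$, a distribution $\F$ on $\R^d$ and a number $\lambda>1/2$ are fixed. For each $n$, the set $\zeta_n$ is deterministic and has $h\ge\lambda n$ elements. The $z_i$ with $i\in\zeta_n$ are independent with distribution $\F$. The outliers $z_j$, $j\notin\zeta_n$, may depend in any way on each other and on the good observations. None of $\F$, $\lambda$, $h$, $\zeta_n$ is known.

To say in what sense outliers are extreme, we call $g$ a \emph{score} if $g(z)=u'z$ or $g(z)=|u'z-\mu|$ for a unit vector $u$ and a scalar $\mu$. Fix a non-empty set $\G$ of scores. The \emph{rank} of outlier $j$ and the \emph{overlap} of the sample are
\begin{align*}
R_j&=\min_{g\in\G}\#\{i\in\zeta_n:g(z_i)\ge g(z_j)\},\\
m&=\min\big[r\in\{0,1,\dots\}:\#\{j\notin\zeta_n:R_j>r\}\le r\big].
\end{align*}
Thus, at most $m$ outliers are unrestricted. Each of the others is exceeded or matched, in some score, by at most $m$ good observations. There are two leading cases.

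\emph{Hull model.} Let $\G$ consist of all linear scores. Then $m=0$ means that every outlier is outside the convex hull of the good observations. For $d=1$, this is the range condition of \cite{bjn}. No minimal distance to the hull is required.

\emph{Regression model.} Let $z_i=(y_i,\tilde x_i')'$, $x_i=(1,\tilde x_i')'$ and $y_i=x_i'\beta+\varepsilon_i$. Let $\G$ consist of the single score proportional to $|y-x'\beta|$. Then $m=0$ means that $|\varepsilon_j|>\max_{i\in\zeta_n}|\varepsilon_i|$ for all outliers. Their regressors are unrestricted.

The estimators do not use $\G$.

\subsection{Recovering the good observations}
The rule has one tuning sequence $L=L_n\ge1$. Put
\[
w=1/L,\qquad k_0=\lceil\log^2n\rceil,\qquad B=L^{2d}\log n.
\]
\begin{enumerate}
\item Let $E_0$ be a minimum volume ellipsoid containing more than $n/2$ observations \citep{r85}, with ties broken by the indices. Let $S_0=\{i:z_i\in E_0\}$.
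\item For a given $k$, start from $S=S_0$ and replace $S$ by
\[
S\cup\{i:z_i\in D_k(S)^w\}
\]
until nothing changes. Call the result $S(k)$.
\item Let $\hat k$ be the smallest $k\ge k_0$ such that $|S(k)|\le|S(l)|+Bl$ for all $l\ge k$. Put $\hat\zeta=S(\hat k)$ and $\hat h=|\hat\zeta|$.
\end{enumerate}
The set $\hat\zeta$ is invariant to invertible affine transformations of the data. Step~3 is an instance of the method of \cite{lepski} and serves only to adapt to an unknown overlap. If $m=0$, one can simply use $S(k_0)$.

We need a condition on the shape of $\F$ and a condition on its tails. Below, $z$ inside a probability has distribution $\F$.

\begin{assumption}\label{a:shape}
\hphantom{x}\\
$(i)$: $\F$ has a density $f$ that is positive and continuous on an open convex set $\Omega$ and zero elsewhere.\\
$(ii)$: There are $z_\circ\in\Omega$ and $C<\infty$ such that $f(z_\circ+tv)\le Cf(z_\circ+v)$ for all $v\in\R^d$ and $t\ge1$.\\
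$(iii)$: There are $T>1$ and $t_0>0$ such that, for all unit $u$ and $t\ge t_0$,
\[
\Pb\{|u'(z-z_\circ)|>Tt\}\le\tfrac12\,\Pb\{|u'(z-z_\circ)|>t\}.
\]
\end{assumption}

Part $(ii)$ allows several modes, but not arbitrarily deep valleys between them. Part $(iii)$ asks for some polynomial decay and allows Cauchy tails.

For a score $g$ with direction $u$, let $q_g(\alpha)$ be the upper $\alpha$ quantile of $g(z)$. Let $r_g(\alpha)$ be the distance between the $\alpha$ and $1-\alpha$ quantiles of $u'z$.

\begin{assumption}\label{a:tail}
There are $A\ge0$, $c_0>0$ and $0<\alpha_0<1/4$ such that\\
$(i)$: $q_g(\alpha/2)-q_g(\alpha)\ge c_0\,r_g(\alpha)/\{\log(1/\alpha)\}^A$ for all $g\in\G$, $\alpha\le\alpha_0$.\\
$(ii)$: $q_g(\alpha)-g(0)\to\infty$ as $\alpha\to0$, uniformly in $g\in\G$.\\
$(iii)$: $L/(\log n)^A\to\infty$ and $L=n^{o(1)}$.
\end{assumption}

Parts $(i)$, $(ii)$ say that the scores are unbounded and that their tails do not end abruptly. In the regression model, they concern the error distribution only. All examples in Section~\ref{s:ex} have $A=1$, so that $L=\log^2n$ will do. The choice $L=(\log n)^{\log\log n}$ works for every $A$. We write $\triangle$ for the symmetric difference.

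\begin{theorem}[Recovery]\label{t:rec}
Suppose Assumptions \ref{a:shape}, \ref{a:tail}. There are a constant $C$ and events with probability tending to one, depending on the good observations only, on which the following holds for all values of the outliers.\\
$(a)$: If $m=0$, then $\hat\zeta=S(k_0)\subseteq\zeta_n$ and $h-\hat h\le CL^{2d}\log^2n$.\\
$(b)$: In general, $|\hat\zeta\triangle\zeta_n|\le C(m+\log^2n)L^{2d}\log n$.
\end{theorem}

With $L=\log^2n$, part $(a)$ says that all outliers are removed, although there may be nearly $n/2$ of them, at a cost of $O(\log^{4d+2}n)$ good observations. Clean samples are included as the case $h=n$.

\subsection{Oracle inference}
Let $\hat\F\psi$ and $\F_{\zeta}\psi$ be the averages of $\psi(z_i)$ over $\hat\zeta$ and over $\zeta_n$.

\begin{theorem}[Oracle property]\label{t:or}
Suppose Assumptions \ref{a:shape}, \ref{a:tail}. Let $\Psi$ be any class of functions with $|\psi|\le\bar\psi$, and put $\Delta_n=\sup_{\psi\in\Psi}|\hat\F\psi-\F_\zeta\psi|$.\\
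$(a)$: Let $\Pb(m=0)\to1$ and $\E\bar\psi(z)^p<\infty$. Then $\Delta_n=o_p(1)$ if $p>1$, and $\Delta_n=o_p(n^{-1/2})$ if $p>2$.\\
$(b)$: Let $m=O_p(n^\gamma)$ for a $\gamma<1/2$, and let $\bar\psi$ be bounded. Then $\Delta_n=o_p(n^{-1/2})$.
\end{theorem}

Taking $\Psi$ to be a family of estimating functions, an M-estimator computed from $\hat\zeta$ solves the infeasible estimating equation up to $o_p(n^{-1/2})$. This is all that the classical theory requires of an estimator \citep[Theorems 5.9, 5.21]{vdv}. Hence, under the usual conditions for clean data, it has the same asymptotic linear representation as the infeasible estimator. Taking indicators of intervals shows that the median, the IQR and the MAD computed from $\hat\zeta$ are consistent for their values at $\F$. The inconsistencies in Theorems 3.4 and 3.6 of \cite{kn} therefore disappear, without a model for the contamination. We spell out the case of least squares.

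\begin{theorem}[Regression]\label{t:reg}
Suppose Assumptions \ref{a:shape}, \ref{a:tail} hold for $z=(y,\tilde x')'$ with some $\G$, and $\Pb(m=0)\to1$. Let the good observations satisfy $\E x\varepsilon=0$ and $\E(|x|^{4+\delta}+|x\varepsilon|^{2+\delta})<\infty$ for a $\delta>0$. Let $\hat\beta$, $\hat\beta_\zeta$ be the least squares estimators on $\hat\zeta$, $\zeta_n$. With $\hat\varepsilon=y-x'\hat\beta$, put
\[
\hat\sigma^2=\hat\F\hat\varepsilon^2,\qquad \hat V=(\hat\F xx')^{-1}(\hat\F\hat\varepsilon^2xx')(\hat\F xx')^{-1}.
\]
Then $n^{1/2}(\hat\beta-\hat\beta_\zeta)\overset{p}{\to}0$, $\hat\sigma^2\overset{p}{\to}\E\varepsilon^2$ and $\hat h^{1/2}\hat V^{-1/2}(\hat\beta-\beta)\overset{d}{\to}\mathsf{N}(0,I_d)$.
\end{theorem}

Thus, least squares with the standard errors of \cite{white} is valid on $\hat\zeta$, without consistency factors and without loss of efficiency relative to the infeasible estimator. There is no condition on the leverage of the outliers. The estimate $\hat h$ can also be passed to LTS.

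\begin{theorem}[LTS with estimated $h$]\label{t:lts}
Let $d=1$ and $y_i=\mu+\varepsilon_i$, where the good errors have mean zero and a finite moment of order $2+\delta$ for a $\delta>0$. Suppose Assumptions \ref{a:shape}, \ref{a:tail} with $\G=\{|y-\mu|\}$ and $A=1$, and $\Pb(m=0)\to1$. Then the LTS estimator of $\mu$ with subset size $\hat h$ differs from the average of the good observations by $o_p(n^{-1/2})$.
\end{theorem}

\subsection{Counting the outliers in scalar data}
For $d=1$ the logarithmic factors can be removed. We can also allow bounded support and two tails of different orders. Let $s(p)=1/f\{\F^{-1}(p)\}$ be the quantile density \citep{parzen}.

\begin{assumption}\label{a:one}
\hphantom{x}\\
$(i)$: $\F$ has a density that is positive and continuous on an open interval and zero elsewhere.\\
$(ii)$: There are $\kappa>0$ and $C<\infty$ such that, for $0<p\le p'\le1/2$, both $s(p)/s(p')$ and $s(1-p)/s(1-p')$ lie between $C^{-1}(p'/p)^{\kappa}$ and $C(p'/p)^{1/\kappa}$.\\
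$(iii)$: Every outlier lies outside $[\min_{i\in\zeta_n}y_i,\max_{i\in\zeta_n}y_i]$.
\end{assumption}

By Potter's bounds, $(ii)$ holds if $s$ is regularly varying with a negative index at both ends. Under the von Mises condition, that index is $-1-\xi$, where $\xi$ is the extreme value index. So, all $\xi>-1$ are covered.

Order the data as $y_{(1)}\le\dots\le y_{(n)}$, where $n>16$. The good observations occupy consecutive positions $a,\dots,b$. Call position $i$ \emph{$\ell$-thin} if
\begin{equation}\label{e:thin}
y_{(i)}-y_{(i-\ell)}\ge(\log\ell)\,\{y_{(i-\ell^2)}-y_{(i-\ell^2-\ell)}\}.
\end{equation}
Let $\ell_j=2^{2^j}$, and let $J$ be the largest $j$ with $\ell_j^4\le n$. Start at position $\lceil n/2\rceil$. For $j=J,J-1,\dots,0$ in turn, move from the current position $i$ to the first $\ell_j$-thin position among $i,\dots,\min(i+\ell_j^8,n)$, or stay if there is none. The final position is $\tilde b$. The mirror image of the procedure gives $\tilde a$. Put $\tilde h=\tilde b-\tilde a+1$.

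\begin{theorem}[Bounded error]\label{t:one}
Suppose Assumption \ref{a:one}. There are $c,C>0$, depending only on $\F$ and $\lambda$, such that for all $n>16$ and $M>0$,
\[
\Pb(|\tilde a-a|+|\tilde b-b|>M)\le C\exp(-cM^{1/8}).
\]
In particular, $\tilde h-h=O_p(1)$.
\end{theorem}

The observations in positions $\tilde a+\lceil\log n\rceil,\dots,\tilde b-\lceil\log n\rceil$ are then all good with probability tending to one, and they omit $O_p(\log n)$ good observations. The conclusions of Theorems \ref{t:or}$(a)$ and \ref{t:reg} hold for this set, under the same moment conditions and with the same proofs.

\subsection{Impossibility results}
Let $d=1$ and $\G=\{y,-y\}$. Let $\mathcal F$ be the class of distributions with a continuous density whose ratio to the standard normal density is bounded away from zero and infinity. Its members satisfy all the conditions on $\F$ in Assumptions \ref{a:shape}--\ref{a:one}, see Remarks \ref{r:shape}, \ref{r:tail}. The following applies to all estimators.

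\begin{theorem}[Limits]\label{t:low}
\hphantom{x}\\
$(a)$: \emph{Exact counting.} Let $\F$ be continuous and known. For any estimator $h^*$, there are models with $h\in\{n-1,n\}$ and $m=0$ such that $\liminf\Pb(h^*\ne h)\ge(1-e^{-1})/2$.\\
$(b)$: \emph{Abrupt edges.} No estimator of $h/n$ is consistent in all models with $m=0$ and $\F$ uniform on an interval.\\
$(c)$: \emph{Diverging outliers.} Suppose an estimator of $h/n$, or of the median, mean or standard deviation of $\F$, is consistent for clean samples from every $\F\in\mathcal F$. Then it is inconsistent in a sequence of models with standard normal good observations, $h/n\to3/4$ and $\min_{j\notin\zeta_n}y_j\to\infty$.\\
$(d)$: \emph{Overlap.} Let $m_n\to\infty$ and $m_n/n\to0$. For any estimator $\mu^*$ of the median, there are a fixed $\F\in\mathcal F$ and models with $h/n\to1$ such that
\[
\limsup_{n\to\infty}\Pb\Big\{|\mu^*-\mathrm{med}\,\F|\ge\frac{m_n}{64n},\ \text{and }R_j\le m_n\text{ for all }j\notin\zeta_n\Big\}\ge\frac12 .
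\]
The same holds for estimators of $h/n$.
\end{theorem}

Part $(a)$ shows that the order in Theorem \ref{t:one} is optimal. The uniform distribution has $\xi=-1$ and satisfies Assumption \ref{a:shape}. Hence, by $(b)$, Theorem \ref{t:one} does not extend to $\xi=-1$, and the tail condition cannot be dropped from Theorem \ref{t:rec}. Part $(c)$ shows that the range condition cannot be replaced by the divergence condition in Assumption 3.2$(i)$ of \cite{kn}. On the event in $(d)$ we have $m\le m_n$. Thus, Theorem \ref{t:rec}$(b)$ is optimal up to logarithmic factors, and Theorem \ref{t:or}$(b)$ cannot be extended to any $\gamma>1/2$.

\section{Examples}\label{s:ex}
The claims in this section are verified in Remarks \ref{r:shape}, \ref{r:tail}.

\subsection{Shape}
Assumption \ref{a:shape} holds for all log-concave densities and for multivariate $t$ densities with any degrees of freedom. It continues to hold if we combine these by independent products, invertible affine maps and finite mixtures with a common support, or multiply the density by a continuous function bounded away from zero and infinity.

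\subsection{Tails}
In the hull model, Assumption \ref{a:tail}$(i,ii)$ holds with $A=1$ for every density that is within constant factors of a finite normal mixture or of a multivariate $t$ density. Such a density can have any positive continuous shape on any given ball.

In the regression model, it holds with $A=1$ for normal, Laplace, logistic, $t$ and centred gamma errors. The regressors may be bounded. For instance, Theorem \ref{t:reg} applies with log-concave regressors and independent $t(3)$ or centred exponential errors.

\subsection{Scalar data}
Assumption \ref{a:one}$(i,ii)$ holds for the normal, $t$ and lognormal distributions, and for gamma and beta distributions with shape parameters above one. The six designs simulated by \cite{kn} have normal or $t(3)$ good errors, and any outliers lie above the largest good error. Theorems \ref{t:rec}--\ref{t:reg} and \ref{t:one} apply to all six.

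\section{Discussion}
\cite{kn} suggest that the proportion of good observations may be easier to estimate than their scale. Theorem \ref{t:one} confirms this in a strong form, since the proportion can be estimated at rate $n$ without estimating location, scale or shape. More generally, when the outliers lie outside the hull of the good observations, contamination can be dealt with before a statistical model is chosen. The same set $\hat\zeta$ then serves for location, scale and regression.

The results have limitations. They are asymptotic, for fixed $d$ and $\F$. The tuning sequences were chosen for the proofs and the bounds become informative only in very large samples. We have not studied finite sample performance, and we do not know the best power of $\log n$ when $d\ge2$. The good observations are independent and continuously distributed, so dummy regressors and time series are not covered. Finally, Theorem \ref{t:lts} concerns our estimator of $h$. It does not settle the corresponding question for the cumulant based estimator.

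\appendix
\section{Proofs}
The constants $c,C>0$ may change from line to line. They do not depend on $n$, $h$ or the outliers. We use two facts from geometry \citep[Sections 1.4, 13.4]{mat}.

\emph{Centrepoint theorem.} For any $N$ points in $\R^d$, there is a point such that every closed half-space containing it contains at least $N/(d+1)$ of them. Such a point lies in their convex hull.

\emph{John's theorem.} A convex body contains an ellipsoid whose enlargement about its centre by a factor $d$ contains the body. If the body $Q$ is symmetric about zero, there is a centred ellipsoid $E$ with $E\subseteq Q\subseteq\sqrt d\,E$.

Up to the end of the proof of Theorem \ref{t:rec}, Assumptions \ref{a:shape}, \ref{a:tail} are in force. By translation we take $z_\circ=0$. Letting $v\to0$ along a ray in Assumption \ref{a:shape}$(ii)$ shows that $f$ is bounded.

\begin{lemma}\label{l:ball}
For each $\delta>0$ there are $r,c>0$ and a compact convex set $\Omega_\delta\ni0$ with the following properties: $\F(\Omega_\delta^c)\le\delta/2$; $f\ge c$ within distance $2r$ of $\Omega_\delta$; and if $K$ is closed and convex with $\F(K)\ge\delta$, then $K\cap\Omega_\delta$ contains a ball of radius $r$.
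\end{lemma}
\begin{proof}
Choose a compact convex $\Omega_\delta\subset\Omega$ that contains zero and has the first property. The second holds for small $r$ by continuity. The set $K\cap\Omega_\delta$ has volume at least $\delta/(2\sup f)$. By John's theorem, it contains an ellipsoid with at least $d^{-d}$ times that volume. The semi-axes are at most the diameter of $\Omega_\delta$, so the shortest is bounded below.
\end{proof}

The next lemma shows that a thin shell around a convex set carries a definite share of all the mass outside the set.

\begin{lemma}\label{l:dil}
There is a $c>0$ such that $\F(K^v\setminus K)\ge cv^d\,\F(K^c)$ for all $0<v\le1$ and all compact convex $K$ with $\F(K)\ge1/4$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{l:ball} with $\delta=1/4$. Then $Q=K-K$ contains the centred ball of radius $2r$.

Case 1: $0\notin K$. The segment from a point of $K\cap\Omega_\delta$ to zero meets the boundary of $K$ at some $p\in\Omega_\delta$. The ball of radius $2rv$ around $p$ lies in $K^v$. An open half of it lies outside $K$, and $f\ge c$ there. Hence, $\F(K^v\setminus K)\ge cv^d$.

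Case 2: $0\in K$. Then $K\subseteq Q$ and $\tau Q\subseteq K^\tau$ for $\tau>0$. Let $E\subseteq Q\subseteq\sqrt dE$, where $E$ has orthonormal axes $u_l$ and semi-axes $e_l\ge2r/\sqrt d$. Put $t_l=\max(t_0,\sqrt d\,e_l)\le Ce_l$. Since $|u_l'z|\le t_l$ on $K$, we have $\Pb(|u_l'z|>t_l)\le\F(K^c)$. Fix $j$ with $2^j\ge2d$. Applying Assumption \ref{a:shape}$(iii)$ $j$ times gives
\[
\Pb(|u_l'z|>T^jt_l)\le\F(K^c)/(2d),\qquad l=1,\dots,d.
\]
There is a constant $\tau\ge1$, not depending on $K$, with $T^jt_l\le\tau e_l/\sqrt d$. The box where $|u_l'z|\le\tau e_l/\sqrt d$ for all $l$ lies in $\tau E\subseteq K^\tau$. Therefore,
\begin{equation}\label{e:half}
\F(K^\tau\setminus K)\ge\F(K^c)/2.
\end{equation}

Fix a unit vector $u$ and let $\rho(t)=\max\{x\ge0:xu\in K^t\}$. Convexity of $K$ and $Q$ makes $\rho$ concave, and it is non-decreasing. With $\theta=\tau/v\ge1$, we get $\rho(\tau)-\rho(0)\le\theta\{\rho(v)-\rho(0)\}$. The map $x\mapsto\bar x=\rho(0)+\theta\{x-\rho(0)\}$ thus sends $[\rho(0),\rho(v)]$ onto an interval containing $[\rho(0),\rho(\tau)]$, and $x\le\bar x\le\theta x$. By Assumption \ref{a:shape}$(ii)$,
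\[
\int_{\rho(0)}^{\rho(\tau)}f(\bar xu)\bar x^{d-1}d\bar x\le C\theta^d\int_{\rho(0)}^{\rho(v)}f(xu)x^{d-1}dx.
\]
Integrating over $u$ gives $\F(K^\tau\setminus K)\le C\theta^d\F(K^v\setminus K)$. Combine with (\ref{e:half}).
\end{proof}

We now define the events in Theorem \ref{t:rec}. Let $N(G)$ be the number of good observations in a set $G$. The Vapnik--Chervonenkis inequality for relative deviations \citep[Theorem 5.1]{bbl} says the following. If a class of sets picks out at most $\mathcal S$ subsets of any $2h$ points, then, with probability at least $1-2/n$, all its members satisfy
\[
|N(G)-h\F(G)|^2\le4\log(4n\mathcal S)\max\{N(G),h\F(G)\}.
\]
Call $G$ \emph{quadratic} if it is defined by one weak or strict polynomial inequality of degree at most two. This includes half-spaces, hyperplanes, ellipsoids and level sets $\{g>t\}$ of scores. Quadratic sets have finite VC dimension, so $\log\mathcal S\le C\log n$. For complements of unions of at most $I=(12\sqrt d\,L)^d$ ellipsoids, $\log\mathcal S\le CI\log n$. Using $(xy)^{1/2}\le(x+y)/2$, we find a constant $C_0$ and events $\mathcal E_n$ with $\Pb(\mathcal E_n)\ge1-4/n$, on which
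\begin{equation}\label{e:vc}
h\F(G)\le2N(G)+C_0\log n,\qquad N(G)\le2h\F(G)+C_0\log n
\end{equation}
and $|N(G)/h-\F(G)|\le(C_0\log n/h)^{1/2}$ for all quadratic $G$, while
\begin{equation}\label{e:vc2}
N(U^c)\le2h\F(U^c)+C_0I\log n
\end{equation}
for all unions $U$ of at most $I$ ellipsoids. In Lemmas \ref{l:start}--\ref{l:prog}, we work on $\mathcal E_n$ with $n$ large, and the arguments are deterministic.

\begin{lemma}\label{l:start}
The ellipsoid $E_0$ is non-degenerate and lies in a centred ball whose radius $R$ is a constant.
\end{lemma}
\begin{proof}
A fixed ball with $\F$-mass above $1/(2\lambda)$ contains more than $n/2$ observations. So, $E_0$ has bounded volume. It contains at least $(\lambda-1/2)n$ good observations. Hence, it is not contained in a hyperplane, and $\F(E_0)\ge(\lambda-1/2)/2$. By Lemma \ref{l:ball}, it contains a ball of fixed radius $r$ within a fixed compact set. If it also contains a point at distance $t$ from the centre of that ball, then its volume is at least $cr^{d-1}t$. Thus, $t$ is bounded.
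\end{proof}

The next two lemmas hold for a sufficiently large constant $C_1$ and all integers $k$ with
\begin{equation}\label{e:k}
C_1(m+\log n)\le k\le n/C_1.
\end{equation}
Note that (\ref{e:k}) implies $m\le n/C_1^2$. The first lemma shows that the growth stops in time, and the second that it does not stop too early.

\begin{lemma}\label{l:safe}
The set $S(k)$ contains at most $m$ outliers.
\end{lemma}
\begin{proof}
Let $O=\{j\notin\zeta_n:R_j>m\}$, so that $|O|\le m$. We show by induction that $S\subseteq\zeta_n\cup O$ throughout Step 2.

Scores are Lipschitz with constant one. By Lemma \ref{l:start} and Assumption \ref{a:tail}$(ii)$, there is a constant $\alpha_1>0$ such that $g\le g(0)+R\le q_g(\alpha_1)$ on $E_0$ for all $g\in\G$. By (\ref{e:vc}), an outlier in $E_0$ has rank at least $(h\alpha_1-C_0\log n)/2>m$. Hence, $S_0\subseteq\zeta_n\cup O$.

Suppose $S\subseteq\zeta_n\cup O$. Put $\alpha=k/(8h)$, so that $1/n\le\alpha\le\alpha_0$. For any score $g$, in $\G$ or not, (\ref{e:vc}) shows that the number of $i\in S$ with $g(z_i)>q_g(\alpha)$ is at most $k/4+C_0\log n+m<k$. A point outside the closed convex set $\{g\le q_g(\alpha)\}$ lies in a closed half-space disjoint from that set. Therefore, $g\le q_g(\alpha)$ on $D_k(S)$.

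Let $g\in\G$ have direction $u$, and apply this bound to the three scores $g$, $u'z$ and $-u'z$. For $p_1,p_2,p_3\in D_k(S)$ we obtain
\[
g\{p_1+w(p_2-p_3)\}\le g(p_1)+w|u'(p_2-p_3)|\le q_g(\alpha)+wr_g(\alpha)\le q_g(\alpha/2).
\]
The last step uses Assumption \ref{a:tail}$(i)$ and $w\le c_0/(\log n)^A$. By (\ref{e:vc}), an outlier in $D_k(S)^w$ has rank at least $(k/16-C_0\log n)/2>m$. So, it belongs to $O$.
\end{proof}

\begin{lemma}\label{l:prog}
There is a constant $C_2$ such that $|\zeta_n\setminus S(k)|\le C_2L^{2d}k$.
\end{lemma}
\begin{proof}
Put $K=D_k\{S(k)\}$. Since Step 2 has stopped, every observation in $K^w$ belongs to $S(k)$.

We show that $\F(K)\ge1/4$. By Lemma \ref{l:safe}, $E_0$ contains at least $n/2-m$ good observations, so $\F(E_0)\ge0.45$. Take $\Omega_\delta$ from Lemma \ref{l:ball} with $\delta=0.2$. Let $E'$ consist of the $p\in\Omega_\delta$ for which the ball of radius $\eta$ around $p$ lies in $E_0$. The points of $E_0$ within distance $\eta$ of its boundary have volume at most $\eta$ times its surface area, which is bounded by Lemma \ref{l:start}. As $f$ is bounded, we can fix a constant $\eta\le r$ such that $\F(E')\ge1/4$. A closed half-space containing $p\in E'$ contains a ball of radius $\eta/2$ that lies within distance $\eta$ of $p$. That ball is in $E_0$ and has $\F$-mass at least $c\eta^d$. By (\ref{e:vc}), it holds at least $n/C_1\ge k$ members of $S_0$ when $C_1$ is large. Hence, $E'\subseteq K$.

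Next, we construct a covering. Let $Q=K-K$ and $E\subseteq Q\subseteq\sqrt dE$. Put $K_1=K^{w/3}$ and $K_2=K^{2w/3}$. Call $p+(w/3)E$ the cell with centre $p$. Given a subset of $K_2$, choose a maximal family of its points with no difference in $(w/3)E$. Their cells cover the subset and lie in $K^w$. The sets $p+(w/6)E$ are disjoint and lie in $K^1$, which is contained in a translate of $2\sqrt dE$. Comparing volumes, there are at most $(12\sqrt d/w)^d=I$ cells.

Apply this to the shell $K_2\setminus K_1$. A cell with centre outside $K_1$ is disjoint from $K$. Suppose it contained $(d+1)k$ good observations. These belong to $S(k)$, so their centrepoint would lie in $K$. By convexity it would also lie in the cell, which is a contradiction. By (\ref{e:vc}) and $k\ge\log n$, each cell therefore has $\F$-mass at most $Ck/h$. It follows that $h\F(K_2\setminus K_1)\le CL^dk$.

Since $w\le1$, we have $(K_1)^{w/5}=K+\{w/3+(w/5)(1+2w/3)\}Q\subseteq K_2$. Lemma \ref{l:dil}, applied to $K_1$ with $v=w/5$, gives $h\F(K_1^c)\le CL^{2d}k$.

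Finally, cover $K_1$ by at most $I$ cells, with union $U$. Then $K_1\subseteq U\subseteq K^w$, so (\ref{e:vc2}) gives
\[
|\zeta_n\setminus S(k)|\le N(U^c)\le2h\F(K_1^c)+C_0I\log n\le C_2L^{2d}k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rec}]
Work on $\mathcal E_n$ with $n$ large. Let $k_*$ be the larger of $k_0$ and $\lceil C_1(m+\log n)\rceil$.

$(b)$ We show that $|\hat\zeta\triangle\zeta_n|\le2Bk_*$. This is trivial if $Bk_*\ge n$, so let $Bk_*<n$. As $B\to\infty$, every $l$ with $k_*\le l<n/B$ satisfies (\ref{e:k}). For such $l$, Lemmas \ref{l:safe}, \ref{l:prog} give
\[
|S(k_*)|-|S(l)|\le m+C_2L^{2d}l\le Bl.
\]
For $l\ge n/B$, the bound $Bl$ is trivial. Hence, $\hat k\le k_*$, and the definition of $\hat k$ gives $|S(\hat k)|\le|S(k_*)|+Bk_*$. The set $D_k(S)^w$ increases with $S$ and decreases with $k$, so $S(k_*)\subseteq S(\hat k)$. Therefore,
\[
|\hat\zeta\triangle\zeta_n|\le Bk_*+|S(k_*)\triangle\zeta_n|\le Bk_*+m+C_2L^{2d}k_*\le2Bk_*.
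\]

$(a)$ If $m=0$, then $k_*=k_0$ and $Bk_0<n$ for large $n$. Thus, $\hat k=k_0$. Apply Lemmas \ref{l:safe}, \ref{l:prog} with $k=k_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:or}]
For a non-empty index set $S$, add and subtract $h^{-1}\sum_{i\in S}\psi(z_i)$ to get
\begin{equation}\label{e:avg}
\Big|\frac1{|S|}\sum_{i\in S}\psi(z_i)-\F_\zeta\psi\Big|\le\frac{2|S\triangle\zeta_n|}{h}\max_{i\in S\cup\zeta_n}|\psi(z_i)|.
\end{equation}
In case $(a)$, $\hat\zeta\subseteq\zeta_n$ with probability tending to one, and $\max_{i\in\zeta_n}\bar\psi(z_i)=O_p(n^{1/p})$. Theorem \ref{t:rec}$(a)$ gives $\Delta_n=O_p(n^{1/p-1+o(1)})$. In case $(b)$, we may take $\gamma\ge0$, and Theorem \ref{t:rec}$(b)$ gives $\Delta_n=O_p(n^{\gamma-1+o(1)})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:reg}]
The matrices $\E xx'$ and $\E\varepsilon^2xx'$ are positive definite, since $\F$ has a density. Theorem \ref{t:or}$(a)$ gives $\hat\F xx'=\F_\zeta xx'+o_p(1)$ and $\hat\F x\varepsilon=\F_\zeta x\varepsilon+o_p(n^{-1/2})$. As $\hat\beta-\beta=(\hat\F xx')^{-1}\hat\F x\varepsilon$ and $\F_\zeta x\varepsilon=O_p(n^{-1/2})$, the first claim follows.

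Expand $\hat\varepsilon^2xx'$ as a quadratic in $\hat\beta-\beta$. The coefficients are bounded by multiples of $|x\varepsilon|^2+|x|^4$, which has a moment of order above one. Theorem \ref{t:or}$(a)$ and the law of large numbers give $\hat\F\hat\varepsilon^2xx'\overset{p}{\to}\E\varepsilon^2xx'$. The top left entry is $\hat\sigma^2$. Conclude by $\hat h/h\overset{p}{\to}1$ and the central limit theorem for $h^{1/2}\F_\zeta x\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lts}]
As in the analysis for known $h$ by \cite{bjn}, we bound the number of outliers that LTS can select. Set $\mu=0$, $\sigma^2=\E\varepsilon^2$ and $M=\max_{i\in\zeta_n}|\varepsilon_i|$. Then $M\overset{p}{\to}\infty$ and $M=O_p(n^{1/(2+\delta)})$. By Theorem \ref{t:rec}, we may assume $m=0$ and $0\le h-\hat h\le n^{o(1)}$. Let $H$ be an optimal $\hat h$-subset, with average $\hat\mu$. Comparison with a subset of $\zeta_n$ gives
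\begin{equation}\label{e:rss}
{\textstyle\sum_{i\in H}}(\varepsilon_i-\hat\mu)^2\le{\textstyle\sum_{i\in\zeta_n}}\varepsilon_i^2=h\{\sigma^2+o_p(1)\}.
\end{equation}
The set $H$ has at least $\hat h-(n-h)\ge cn$ good members. With probability tending to one, fewer than $cn/2$ good errors lie outside a large fixed interval. So, (\ref{e:rss}) gives $\hat\mu=O_p(1)$. With probability tending to one, each outlier in $H$ then contributes at least $M^2/4$ to (\ref{e:rss}). Hence, $H$ has $o_p(n)$ outliers and omits $o_p(n)$ good observations. As $\varepsilon^2$ is integrable, the good members of $H$ contribute $h\{\sigma^2+\hat\mu^2+o_p(1)\}$. Thus, $\hat\mu=o_p(1)$, and we may assume $|\hat\mu|\le1/2$.

By optimality, no omitted observation is closer to $\hat\mu$ than a member of $H$. Suppose $H$ contains an outlier $j$. Then some good observation is omitted, and every omitted good $i$ has $|\varepsilon_i|\ge|\varepsilon_j|-1>M-1$. In particular, $|\varepsilon_j|\le M+1$. Whether or not $H$ contains an outlier, we conclude that $|H\triangle\zeta_n|\le h-\hat h+2W$, where $W=\#\{i\in\zeta_n:|\varepsilon_i|>M-1\}$.

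Fix $0<\eta<1/2$. With probability tending to one, $M\ge q_g(n^{\eta-1})$. Applying Assumption \ref{a:tail}$(i)$ repeatedly,
\[
q_g(n^{\eta-1})-q_g(n^{2\eta-1})\ge c_0\lfloor\eta\log_2n\rfloor\,r_g(n^{2\eta-1})/\log n\to\infty,
\]
since the errors are unbounded. So, $M-1\ge q_g(n^{2\eta-1})$ with probability tending to one, and $W=O_p(n^{2\eta})$. Apply (\ref{e:avg}) with $S=H$ and $\eta$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:one}]
By symmetry, it suffices to consider $\tilde b$. By enlarging $C$, we may take $n$ and $M$ large. We may also take $M<n$. Put $i_0=\lceil n/2\rceil\le b$. For $j\le J$, write $\ell=\ell_j$. Let $\mathcal A_j$ be the event that $b$ is $\ell$-thin, while no $i$ with $\max(i_0,b-\ell^8)\le i<b-\ell^2$ is $\ell$-thin. We first show that
\begin{equation}\label{e:Aj}
\Pb(\mathcal A_j^c)\le C\exp(-c\ell_j),
\end{equation}
for which we may take $\ell$ large.

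Write $y_{(b+1-r)}=\F^{-1}(1-U_r)$ for $r=1,\dots,h$. Then $U_1<\dots<U_h$ are uniform order statistics, whatever the outliers are. Put $U_0=0$. The event $\mathcal A_j$ involves only indices $r\le\bar r=\lfloor\min(2\ell^8,n/2+2\sqrt n+1)\rfloor$. As $\lambda>1/2$, we have $\bar r\le(1-2\delta)h$ for a constant $\delta>0$. The difference $U_{r'}-U_r$ is distributed as $U_{r'-r}$. By the binomial Chernoff bounds and a union bound, outside an event of probability $C\ell^{16}e^{-c\ell}$, we have $U_{\bar r}\le1-\delta$ and
\begin{equation}\label{e:sp}
\frac{r'-r}{2h}\le U_{r'}-U_r\le\frac{2(r'-r)}{h}\qquad\text{for }0\le r\le r'-\ell,\ r'\le\bar r.
\end{equation}
Put $\bar s(p)=s(1-p)$. Since $\bar s$ is continuous and positive, the bounds in Assumption \ref{a:one}$(ii)$ extend to $p\le p'\le1-\delta$ with a larger $C$. At position $i=b+1-r$, the mean value theorem and (\ref{e:sp}) show that the ratio of the two spacings in (\ref{e:thin}) is within a factor four of $\bar s(p)/\bar s(p')$, for some
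\[
p\in[U_r,U_{r+\ell}],\qquad p'\in[U_{r+\ell^2},U_{r+\ell^2+\ell}].
\]
If $r=1$, then (\ref{e:sp}) gives $p'/p\ge\ell/8$, and the ratio is at least $c\ell^\kappa\ge\log\ell$. If $r>\ell^2$, then (\ref{e:sp}) gives $1\le p'/p\le12$, and the ratio is at most $C<\log\ell$. This proves (\ref{e:Aj}).

Suppose $\mathcal A_J,\dots,\mathcal A_j$ all occur. If stage $l\ge j$ starts in $[b-\ell_l^8,b]$, it ends in $[b-\ell_l^2,b]$. Stage $J$ does start there, as $n<\ell_J^8$. So does each later stage down to $j$, as $\ell_{l+1}^2=\ell_l^4$. The stages after stage $j$ move the position up by at most $\sum_{l<j}\ell_l^8\le2\ell_j^4$ in total, whatever the data. Hence,
\[
\Pb(|\tilde b-b|>2\ell_j^4)\le{\textstyle\sum_{l=j}^J}\Pb(\mathcal A_l^c)\le C\exp(-c\ell_j).
\]
Take the largest $j$ with $2\ell_j^4\le M$. Then $j\le J$ and $\ell_j>(M/2)^{1/8}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:low}]
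In each part, we draw the set of good indices at random. Conditionally on that set, we have a model as in Section \ref{s:model}. An event has at least its unconditional probability for some value of the set, which gives a deterministic $\zeta_n$. Requirements on $h/n$ are met by including them in the event.

$(a)$ By the probability integral transform, let $\F$ be uniform on $[0,1]$. A clean sample has density one. Alternatively, choose one index uniformly, and draw that observation uniformly between the maximum of the others and one. The sample then has density $1/X_n$, where $X_n=n(1-y_{(n-1)})$. The two probabilities of $h^*\ne h$ add up to at least $\E\min(1,1/X_n)$, computed for a clean sample. There, $X_n$ has limiting density $xe^{-x}$, so the expectation tends to $1-e^{-1}$.

$(b)$ Take a clean uniform sample on $[0,1]$, for which $h/n=1$. Declare the observations in $[0,3/4]$ to be the good ones. The same data now follow a model with $\F$ uniform on $[0,3/4]$, $m=0$ and $h/n\overset{p}{\to}3/4$.

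$(c)$ Let $\F_t=\frac34\Phi+\frac14\mathsf H_t\in\mathcal F$, where $\mathsf H_t$ has a continuous density supported on $[t,t+1]$. For $t\ge2$, the median, mean and standard deviation of $\F_t$ exceed those of $\Phi$ by more than $0.2$. For each integer $t$, the estimator is consistent for clean samples from $\F_t$. If $t_n\to\infty$ slowly enough, its error therefore vanishes in probability for clean samples from $\F_{t_n}$. Declare the draws from $\mathsf H_{t_n}$ to be outliers. The data are unchanged, but $\F$ is now $\Phi$ and $h/n\overset{p}{\to}3/4$.

$(d)$ Put $p_n=m_n/(8n)$ and $t_n=\Phi^{-1}(1-p_n)$. Let $b_n$ be continuous with values in $[0,1]$, compact support in $(t_n,\infty)$ and $\int b_n\,d\Phi=p_n/2$. Choose $n_1<n_2<\cdots$ so that the $b_{n_l}$ have disjoint supports and $\sum_lp_{n_l}\le0.1$. For a sequence $\theta$ of zeros and ones, define $\F_\theta\in\mathcal F$ by
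\[
d\F_\theta=c_\theta^{-1}\big(1+{\textstyle\sum_l}\theta_lb_{n_l}\big)d\Phi,\qquad c_\theta=1+{\textstyle\sum_l}\theta_lp_{n_l}/2 .
\]
Its median is $\Phi^{-1}(c_\theta/2)$.

Fix $l$, and write $n=n_l$ and $p=p_n$. Let $\theta^0,\theta^1$ be $\theta$ with entry $l$ set to zero and one. The medians of $\F_{\theta^0}$ and $\F_{\theta^1}$ differ by at least $p/2$. Further, $\F_{\theta^1}=(1-\pi)\F_{\theta^0}+\pi\mathsf H$, where $\pi=p/(2c_{\theta^1})\in[p/3,p/2]$ and $\mathsf H$ is supported in $(t_n,\infty)$. A clean sample from $\F_{\theta^1}$ is thus a contaminated sample from $\F_{\theta^0}$. With probability tending to one as $l\to\infty$, uniformly in $\theta$, it has between $np/4$ and $np$ outliers, and these all have rank at most $m_n$. The latter holds since $n\F_{\theta^0}(t_n,\infty)\le m_n/4$.

For $\F_\theta$ at sample size $n_l$, use the clean model if $\theta_l=1$ and this contaminated model if $\theta_l=0$. At other sample sizes, use clean samples. Let $e_l(\theta)$ be the probability that the event in $(d)$ occurs with at most $np$ outliers. Any estimate is at distance at least $p/8=m_n/(64n)$ from one of the two medians. So, $e_l(\theta^0)+e_l(\theta^1)\ge1-o(1)$. The same holds for $h/n$, as its two values differ by at least $p/4$. Let the $\theta_l$ be independent fair coin tosses. Fatou's lemma gives $\E\limsup_le_l(\theta)\ge1/2$. Hence, some fixed $\theta$ has $\limsup_le_l(\theta)\ge1/2$.
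\end{proof}

\begin{remark}\label{r:shape}
We verify Assumption \ref{a:shape}. Log-concave and $t$ densities are bounded and quasi-concave, and continuous on the interior of their support. For any $z_\circ\in\Omega$ and $t\ge1$,
\[
f(z_\circ+v)\ge\min\{f(z_\circ),f(z_\circ+tv)\}\ge f(z_\circ+tv)f(z_\circ)/\sup f.
\]
This gives $(ii)$ for every $z_\circ$, a property preserved by all the operations in Section \ref{s:ex}.

For $t$ densities, $(iii)$ follows from the polynomial tails of the marginals. For log-concave densities, the survival function $G$ of $u'(z-z_\circ)$ is log-concave, so $G(2t)\le G(t)^2/G(0)$. Uniformly in $u$, $G(0)\ge c$ and $G(t)\to0$, which gives $(iii)$. By iteration, the factor $1/2$ in $(iii)$ can be replaced by any positive constant. Hence, $(iii)$ is preserved by affine maps, mixtures and bounded changes of the density.

For a product, write $u'(z-z_\circ)=X+Y$ with independent terms. Take $T$ so that $(iii)$ holds for both factors with $1/8$ in place of $1/2$. Take $t$ so large that $\Pb(|X|\le t)$ and $\Pb(|Y|\le t)$ are at least $1/2$ for all $u$. Then
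\[
\Pb(|X+Y|>4Tt)\le\tfrac18\{\Pb(|X|>2t)+\Pb(|Y|>2t)\}\le\tfrac12\Pb(|X+Y|>t).
\]
\end{remark}

\begin{remark}\label{r:tail}
We verify the tail conditions. If the hazard rate of $g(z)$ is at most $\Lambda$ between $q_g(\alpha)$ and $q_g(\alpha/2)$, then these quantiles are at least $(\log2)/\Lambda$ apart. For a finite normal mixture, uniformly in $u$, the hazard rate of $u'z$ at a large $t$ is at most $Ct$, and the quantile has exact order $\{\log(1/\alpha)\}^{1/2}$. For the multivariate $t(\nu)$, the hazard rate is at most $C/t$, and the quantile has exact order $\alpha^{-1/\nu}$. These bounds survive bounded changes of the density. They give Assumption \ref{a:tail}$(i,ii)$ with $A=1$.

For an absolute score, $r_g(\alpha)\le2q_g(\alpha)$. So, it suffices that $|\varepsilon|$ is unbounded, with hazard rate at most $-C\log\Pb(|\varepsilon|>t)/t$ for large $t$. This holds for the errors listed in Section \ref{s:ex}.

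Finally, in an unbounded tail, $s$ is regularly varying with index $-1$ for the normal, lognormal and gamma distributions, and $-1-1/\nu$ for $t(\nu)$. The index is also $-1$ at the lower end of the lognormal. At a finite end of a gamma or beta distribution with shape $\nu$, it is $1/\nu-1$. For $\F\in\mathcal F$, both $s(p)$ and $s(1-p)$ have exact order $p^{-1}\{\log(1/p)\}^{-1/2}$. Assumption \ref{a:one}$(ii)$ follows whenever the indices are negative, and for $\mathcal F$.
\end{remark}

\end{document}
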